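\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{hyp}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bQ}{\mathbb Q}
\newcommand{\bR}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cX}{\mathcal X}
\newcommand{\1}{\mathbf 1}
\newcommand{\nn}[1]{[\![#1]\!]}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Sharp error bounds for the piecewise constant approximation\\ of the quantile hedging problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

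\begin{document}
\maketitle

\begin{abstract}
We consider the quantile hedging price of a European claim in a complete linear diffusion market, written as a control problem for a martingale with values in $[0,1]$. B\'en\'ezet, Nefzaoui-Blanchard and Pulido \cite{BNP} approximate it with controls that are bounded by $M$ and constant on each cell of a grid of step $h$ until they are switched off. They obtain every order below $1/8$ in $h$.

We keep their assumptions: a Lipschitz payoff, coefficients that are Lipschitz in space and $1/2$-H\"older in time, a bounded discount rate and Girsanov kernel, and no ellipticity. We prove that the error of the same approximation is at most $C(1+|x|)^2(M^{-1}+h^{1/2})$, uniformly in the initial time and the success probability, with no relation imposed between $M$ and $h$. An example attains this uniform bound up to a constant. The exact worst-case order is therefore $1/2$.

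If the deflated payoff falls within $u$ of its target quantile with probability $O(u^\gamma)$, where $0<\gamma\le1$, the error is $O((M^{-1}+h^{1/2})^{1+\gamma-\kappa})$ for every $\kappa>0$, and the exponent $1+\gamma$ cannot be raised in general. We also obtain every order below $1/2$ for the value of a fully discrete projected Euler scheme with a suitable state-dependent control bound.
\end{abstract}

\tableofcontents

\section{Introduction}

The quantile hedging price of a claim is the least capital from which it can be covered with a given probability $p$ while wealth stays non-negative. F\"ollmer and Leukert \cite{FL} reduced its computation in a complete market to the Neyman--Pearson lemma. Bouchard, Elie and Touzi \cite{BET} gave a dynamic formulation, in which the conditional probability of success is a controlled martingale. For a payoff $g(X_T)$ in a linear market with pricing kernel $Z$, the price is
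\[
 v=\inf_\alpha \E\big[Z_Tg(X_T)P_T\big],\qquad P=p+\int_0^\cdot\alpha_s^\top dW_s\in[0,1].
\]
The control is unbounded, it acts on the volatility, and the state is constrained. Each of these features complicates the numerical analysis.

Piecewise constant policy timestepping (PCPT) freezes the control between the dates of a grid of step $h$. For compact control sets, Lipschitz data and no state constraint, Krylov \cite{Kr} proved an error of order $h^{1/6}$, which Jakobsen, Picarelli and Reisinger \cite{JPR} improved to $h^{1/4}$. Order $1/2$ is available under convexity conditions when the volatility is not controlled; see \cite{RSZ,LT}. For quantile hedging, a PCPT scheme was shown to converge, without a rate, in \cite{BCR}.

The closest work to ours is that of B\'en\'ezet, Nefzaoui-Blanchard and Pulido \cite{BNP}. They bound the controls by $M$ and allow them to be switched off within a cell, so that $P$ can be kept in $[0,1]$. For the resulting value $v^{M,h}$, their Theorem~3.14 and its corollaries give
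\begin{equation}\label{eq:old}
 0\le v^{M,h}-v\le C_\kappa(1+|x|)^{k_\kappa}\Big(M^{-1+\kappa}+\varepsilon^{1-\kappa}+(1+M^4)\varepsilon^{-3-\kappa}h+\varepsilon^{-1-\kappa}e^{-\varepsilon^2/(4M^2h)}\Big)
\end{equation}
for $\kappa\in(0,\frac12)$, $M\ge1$, $\varepsilon\in(0,\frac14)$ and $h\le\varepsilon^2/(2M^2)$. With $M=\varepsilon^{-1}=h^{-1/8}$, this is of order $h^{(1-\kappa)/8}$.

\medskip\noindent
In this paper we determine the worst-case size of the same error under the same assumptions. For all $M,h>0$, and uniformly in the initial time and in $p$, we prove (Theorem~\ref{thm:main}) that
\begin{equation}\label{eq:new}
 0\le v^{M,h}-v\le C(1+|x|)^2\big(M^{-1}+\sqrt h\big).
\end{equation}
Taking $M\ge h^{-1/2}$ gives order exactly $1/2$. As a uniform estimate, \eqref{eq:new} is attained by a call spread in the Bachelier model (Theorem~\ref{thm:lower}). At a given initial condition, the error is smaller if the law of $Z_Tg(X_T)$ does not concentrate at its $p$-quantile. For instance, a bounded density near the quantile and $M\ge h^{-1/2}$ give every order below $1$ in $h$ (Corollary~\ref{cor:margin}).

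The proof constructs a nearly optimal PCPT control and does not use dynamic programming. The optimal terminal state is a digital claim, and discrete delta hedging of a digital on a uniform grid has an $L^2$ error of order $h^{1/4}$ already in the Black--Scholes model \cite{GT}. We therefore correct the hedging errors as they occur, in three steps. First, we smooth the digital into a claim $\xi$, and we absorb the errors in a position $\eta$ in the auxiliary claim $\beta=\xi(1-\xi)$. The state constraint holds as long as $|\eta|\le\frac12$. Second, $\eta$ is a martingale under the measure with density proportional to $\beta$, and its bracket can be estimated under that measure (Proposition~\ref{prop:stage}). Third, whenever $|\eta|$ reaches $\frac12$, we double the smoothing width and start again. The probabilities of successive restarts decay faster than their costs grow, so no logarithm is lost (Proposition~\ref{prop:total}).

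Several ingredients are borrowed. Smoothing the optimal claim to obtain nearly optimal controls is done in \cite{BNP}. The factorisation of the Malliavin derivative, and its use to sum squared increments along a grid, come from Zhang's $L^2$-regularity theorem \cite{Zh}. The martingale property of $\eta$ is a change of num\'eraire \cite{GER}, and Lemma~\ref{lem:tilt} contains an $L^r$ form of F\"ollmer's relation between entropy and drift energy \cite{Fo}. The condition on the law near the quantile is the margin condition of statistical classification \cite{MT}.

The numerical experiments of \cite{BNP} use an Euler scheme, controls that observe only the grid increments, and a projection of $P$ onto $[0,1]$. We show that the value of this discrete problem converges with every order below $1/2$ when its stabilisation parameter decays logarithmically and $M\ge h^{-1/2}$ (Theorem~\ref{thm:discrete}). Neural approximation, sampling and optimisation errors are not analysed here.

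\medskip\noindent
Two questions are left aside. We always compare $v^{M,h}$ with the price $v$. For fixed $M$, \cite{BNP} also compares it with the $M$-bounded continuous-time problem and finds every order below $1/4$; we do not improve that estimate. Our argument also uses the linearity of the cost in $P_T$, so it does not cover nonlinear markets.

\medskip\noindent
Section~\ref{sec:problem} sets up the problem and collects preliminary facts. Section~\ref{sec:approx} constructs the control and proves the upper and lower bounds. Section~\ref{sec:discrete} treats the fully discrete scheme. Three standard proofs are given in the appendix.

\section{The problem}\label{sec:problem}

Let $T>0$, and let $W$ be a $q$-dimensional Brownian motion with augmented filtration $(\cF_s)_{s\ge0}$. We write $\E_s$ for the conditional expectation given $\cF_s$ and $\|\cdot\|_r$ for the norm of $L^r(\bP)$. Martingales are taken in their continuous versions. Given $(t,x)\in[0,T]\times\bR^d$, set $S:=T-t$ and
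\begin{align*}
 dX_s&=\mu(t+s,X_s)\,ds+\sigma(t+s,X_s)\,dW_s, & X_0&=x,\\
 dZ_s&=Z_s\big(b(t+s,X_s)\,ds+\lambda(t+s,X_s)^\top dW_s\big), & Z_0&=1.
\end{align*}
The deflated payoff is $H^{t,x}:=Z_Sg(X_S)$. The following assumptions are those of \cite{BNP}, with the constants merged into a single $L$.

\begin{hyp}\label{h:coeffs}
Each $\phi\in\{\mu,\sigma,b,\lambda\}$ satisfies $|\phi(t,x)-\phi(t',x')|\le L(|t-t'|^{1/2}+|x-x'|)$. Moreover $|\mu(t,x)|+|\sigma(t,x)|\le L(1+|x|)$ and $|b|+|\lambda|\le L$.
\end{hyp}

\begin{hyp}\label{h:g}
The function $g:\bR^d\to[0,\infty)$ is $L$-Lipschitz, and $g(0)\le L$.
\end{hyp}

For $p\in[0,1]$, let $\cA_p$ be the set of square-integrable progressive controls $\alpha$ for which $P^{p,\alpha}:=p+\int_0^\cdot\alpha_s^\top dW_s$ stays in $[0,1]$. For $M,h>0$, put $t_k:=kh$. The PCPT class $\cA^{M,h}_p\subset\cA_p$ of \cite{BNP} consists of the controls
\[
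 \alpha=\sum_{k\ge0}a_k\1_{(t_k,\varsigma_k]}.
\]
Here $a_k$ is $\cF_{t_k}$-measurable with $|a_k|\le M$, and $\varsigma_k$ is a stopping time in $[t_k,t_{k+1}]$, not later than the first exit of $P^{p,\alpha}_{t_k}+a_k^\top(W_\cdot-W_{t_k})$ from $(0,1)$ after $t_k$. For $H\in L^1(\cF_S)$, define
\[
 v[H]:=\inf_{\alpha\in\cA_p}\E[HP_S^{p,\alpha}],\qquad v^{M,h}[H]:=\inf_{\alpha\in\cA_p^{M,h}}\E[HP_S^{p,\alpha}].
\]
Both functionals are positively homogeneous and $1$-Lipschitz on $L^1$, and $v[H]\le v^{M,h}[H]$. The value functions are $v(t,x,p):=v[H^{t,x}]$ and $v^{M,h}(t,x,p):=v^{M,h}[H^{t,x}]$. They coincide if $t=T$ or $p\in\{0,1\}$, so we assume $S>0$ and $p\in(0,1)$ unless stated otherwise. Throughout,
\[
 \delta:=M^{-1}+\sqrt h .
\]

\subsection{Elementary properties}

A $p$-quantile of $H$ is a number $y_p$ with $\bP(H<y_p)\le p\le\bP(H\le y_p)$. We use the Neyman--Pearson argument of \cite{FL} in the following form.

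\begin{lem}\label{lem:NP}
For $H\in L^1(\cF_S)$, $\alpha\in\cA_p$ and $y\in\bR$,
\[
 \E[HP^{p,\alpha}_S]-v[H]\le\E\big[|H-y|\,|P^{p,\alpha}_S-\1_{\{H<y\}}|\big],
\]
with equality if $y$ is a $p$-quantile of $H$.
\end{lem}
\begin{proof}
Since $P_S^{p,\alpha}\in[0,1]$ has mean $p$,
\[
 \E[HP_S^{p,\alpha}]=yp-\E[(y-H)^+]+\E\big[|H-y|\,|P_S^{p,\alpha}-\1_{\{H<y\}}|\big].
\]
Hence $v[H]\ge yp-\E[(y-H)^+]$, which gives the inequality. If $y$ is a $p$-quantile, then $\1_{\{H<y\}}+c\1_{\{H=y\}}$ has mean $p$ for some $c\in[0,1]$. By martingale representation it is the terminal state of a control in $\cA_p$, so $v[H]=yp-\E[(y-H)^+]$.
\end{proof}

For a process $Y$ on $[0,S]$, we write
\[
 Y^*:=\sup_{s\le S}|Y_s|,\qquad \nn{Y}:=\Big(\int_0^S|Y_s|^2ds\Big)^{1/2},\qquad \Delta Y_s:=Y_s-Y_{t_k}\quad\text{for }s\in(t_k,t_{k+1}].
\]
Let $K=(K_r)_{r\ge1}$ be a family of finite constants. We call an $\cF_S$-measurable $H\in\mathbb D^{1,2}$ \emph{$K$-regular} if its Malliavin derivative has the form $D_sH=A_sG$ on $[0,S]$, where $A$ is a continuous adapted process in $\bR^{q\times(d+1)}$, $G$ is an $\cF_S$-measurable vector in $\bR^{d+1}$, and
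\[
 \|H\|_r+\|G\|_r+\|A^*\|_r\le K_r,\qquad \|A_s-A_u\|_r\le K_r|s-u|^{1/2}\qquad(r\ge1,\ s,u\in[0,S]).
\]
The diffusion model enters the proof of \eqref{eq:new} only through the next lemma. This lemma and the two that follow are proved in Appendix~\ref{app}.

\begin{lem}\label{lem:regular}
Under Assumptions~\ref{h:coeffs} and~\ref{h:g}, there is a family $K$, depending only on $(L,T,d,q)$, such that for every $(t,x)$ the variable $(1+|x|)^{-2}H^{t,x}$ is a limit in $L^2$ of $K$-regular variables.
\end{lem}

\begin{lem}\label{lem:square}
Let $Y$ be a continuous vector-valued martingale on $[0,S]$ under a probability $\bQ$. For $r\ge2$,
\[
 \big\|\nn{\Delta Y}\big\|_{L^r(\bQ)}\le C_r\sqrt h\,\|Y_S\|_{L^r(\bQ)},
\]
where $C_r$ depends only on $r$ and the dimension of $Y$.
\end{lem}

\begin{lem}\label{lem:tilt}
Let $\beta$ be $\cF_S$-measurable with $0<\beta\le1$. Set $B_s:=\E_s[\beta]$ and $d\bQ:=(\beta/B_0)\,d\bP$, and write $dB_s=B_s\nu_s^\top dW_s$. For $r\ge2$, $\kappa>0$ and every random variable $Y$,
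\[
 \|Y\|_{L^r(\bQ)}\le B_0^{-\kappa}\|Y\|_{r\vee(1/\kappa)},\qquad
 \big\|\nn{\nu}\big\|_{L^r(\bQ)}\le C_r\big(1+\log(1/B_0)\big)^{1/2},
\]
where $C_r$ depends only on $r$.
\end{lem}

\subsection{Smoothed terminal states}

Let $f(u):=1/(1+e^{-u})$. Then $f'=f(1-f)$ and $f''=(1-2f)f'$, and
\begin{equation}\label{eq:f}
 f(u)\le e^u,\qquad 1-f(u)\le e^{-u},\qquad f'(u)\ge\tfrac14e^{-|u|},\qquad e^{-|w|}\le \frac{f'(u+w)}{f'(u)}\le e^{|w|}.
\end{equation}
Integrating $f'(u+w)\ge e^{-|w|}f'(u)$ over $[0,\log2]$ and over $[-\log2,0]$ gives
\begin{equation}\label{eq:room}
 f(u-\log2)\le f(u)+\eta f'(u)\le f(u+\log2)\qquad\text{for }|\eta|\le\tfrac12.
\end{equation}
Since $\arsinh'(u)\le1/|u|$, we also have
\begin{equation}\label{eq:arsinh}
 |\arsinh(u)-\arsinh(u/2)|\le\log2 .
\end{equation}

For $m\ge2$ and $\varepsilon>0$, we replace the digital $\1_{\{H<y\}}$ by $F(y-H)$, where
\[
 F(u):=f\big(m\arsinh(u/\varepsilon)\big).
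\]
The reason for this choice is \eqref{eq:arsinh}: doubling $\varepsilon$ moves the argument of $f$ by a bounded amount, uniformly in $u$. The function $F$ is Lipschitz and increases strictly from $0$ to $1$. It satisfies $F(-u)=1-F(u)$, and $e^{\arsinh|w|}\ge\sqrt{1+w^2}$ gives
\begin{equation}\label{eq:tail}
 F(-|u|)\le\frac{\varepsilon^2}{\varepsilon^2+u^2}.
\end{equation}

\begin{lem}\label{lem:centre}
Let $H$ be a random variable and $y_p$ a $p$-quantile of $H$. There is a unique $y\in\bR$ with $\E[F(y-H)]=p$, and
\[
 \E\big[F(y-H)\big(1-F(y-H)\big)\big]\le2\,\E\Big[\frac{\varepsilon^2}{\varepsilon^2+|H-y_p|^2}\Big].
\]
\end{lem}
\begin{proof}
The map $y\mapsto\E[F(y-H)]$ is continuous and increases strictly from $0$ to $1$, which gives $y$. Put $\xi:=F(y-H)$, and let $\omega$ be the expectation on the right-hand side.

If $y\ge y_p$, then $I:=\E[(1-\xi)\1_{\{H\le y_p\}}]\le\omega$ by monotonicity and \eqref{eq:tail}. Moreover $\E[\xi\1_{\{H>y_p\}}]=p-\bP(H\le y_p)+I\le I$. Thus $\E[\xi(1-\xi)]\le2\omega$.

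If $y<y_p$, then $I:=\E[\xi\1_{\{H\ge y_p\}}]\le\omega$ and $\E[(1-\xi)\1_{\{H<y_p\}}]=\bP(H<y_p)-p+I\le I$. The same conclusion follows.
\end{proof}

\section{Approximation of the control problem}\label{sec:approx}

In Sections~\ref{sec:construction} and~\ref{sec:restart}, we fix a $K$-regular variable $H$, an exponent $m\ge2$ and a width $\varepsilon\ge\delta$. The level $y$ is given by Lemma~\ref{lem:centre}. Constants may depend on $(K,m,T,d,q)$ and on the exponents $r,\kappa$ when these appear. They never depend on $p$, $S$, $M$, $h$, $\varepsilon$ or the index $j$ below.

\subsection{Construction of a PCPT control}\label{sec:construction}

For $j\ge0$, set
\[
 \varepsilon_j:=2^j\varepsilon,\qquad \zeta_j:=m\arsinh\frac{y-H}{\varepsilon_j},\qquad \Gamma_j:=-\frac{m\,G}{\sqrt{\varepsilon_j^2+(y-H)^2}}.
\]
The chain rule gives $D_s\zeta_j=A_s\Gamma_j$, and \eqref{eq:arsinh} gives $|\zeta_{j+1}-\zeta_j|\le m\log2$.

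We build $\alpha$ and $P=P^{p,\alpha}$ in stages. Stage $j$ starts from a stopping time $\tau_j\le S$, a control already defined on $[0,\tau_j]$, and an $\cF_{\tau_j}$-measurable variable $\theta_j$ such that
\begin{equation}\label{eq:induction}
 P_{\tau_j}=\E_{\tau_j}\big[f(\theta_j+\zeta_j)\big],\qquad|\theta_j|\le j(m+1)\log2 .
\end{equation}
By the choice of $y$, this holds for $j=0$ with $\tau_0=0$ and $\theta_0=0$.

\paragraph{The martingales of stage $j$.}
Put
\[
 \xi_j:=f(\theta_j+\zeta_j),\qquad\beta_j:=f'(\theta_j+\zeta_j)=\xi_j(1-\xi_j),\qquad d\bQ_j:=\frac{\beta_j}{\E[\beta_j]}\,d\bP .
\]
Omitting the index $j$ on processes, define for $s\in[0,S]$
\[
 \pi_s:=\E_s[\xi_j],\qquad B_s:=\E_s[\beta_j],\qquad U_s:=\E_s^{\bQ_j}[\Gamma_j],\qquad\bar U_s:=\E_s^{\bQ_j}[(1-2\xi_j)\Gamma_j].
\]
Then
\begin{equation}\label{eq:CO}
 d\pi_s=B_s(A_sU_s)^\top dW_s,\qquad dB_s=B_s(A_s\bar U_s)^\top dW_s\qquad\text{on }[\tau_j,S].
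\end{equation}
Indeed, for $\phi\in\{f,f'\}$ and constant $\theta$, the Clark--Ocone formula \cite[Section~1.3]{Nu} and the adaptedness of $A$ give
\[
 \phi(\theta+\zeta_j)=\E_{\tau_j}[\phi(\theta+\zeta_j)]+\int_{\tau_j}^S\big(A_s\E_s[\phi'(\theta+\zeta_j)\Gamma_j]\big)^\top dW_s .
\]
This identity extends to simple $\cF_{\tau_j}$-measurable $\theta$ by localisation. It then extends to bounded ones by uniform approximation, since both sides converge in $L^2$. Bayes' rule now yields \eqref{eq:CO}.

\paragraph{The control of stage $j$.}
For $s\ge\tau_j$, write
\begin{equation}\label{eq:eta}
 \eta_s:=\frac{P_s-\pi_s}{B_s},\qquad\chi_s:=A_s(U_s+\eta_s\bar U_s).
\end{equation}
Thus $\eta_{\tau_j}=0$, and $B\chi$ is the control that would keep $\eta$ constant. For each $k$ with $t_k<S$, let
\[
 \rho_k:=\inf\big\{s\in[t_k,S]:|B_{t_k}/B_s-1|\ge\tfrac12\big\}\wedge t_{k+1}\wedge S .
\]
We continue the control beyond $\tau_j$ cell by cell. For $s>\tau_j$ in $(t_k,t_{k+1}]$, set
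\begin{equation}\label{eq:control}
 \alpha_s:=\begin{cases}B_{t_k}\chi_{t_k}&\text{if }t_k\ge\tau_j,\ |B_{t_k}\chi_{t_k}|\le M\text{ and }s\le\rho_k,\\ 0&\text{otherwise.}\end{cases}
\end{equation}
This is well defined because $\chi_{t_k}$ involves the control only up to $t_k$. The rule is used until
\[
 \tau_{j+1}:=\inf\big\{s\in[\tau_j,S]:|\eta_s|\ge\tfrac12\big\}\wedge S .
\]
Since $0<B\le\pi\wedge(1-\pi)$, we have
\begin{equation}\label{eq:inside}
 P_s\wedge(1-P_s)\ge B_s/2>0\qquad\text{on }[\tau_j,\tau_{j+1}].
\end{equation}

\paragraph{The restart.}
By \eqref{eq:eta}, $P_{\tau_{j+1}}=\E_{\tau_{j+1}}[\xi_j+\eta_{\tau_{j+1}}\beta_j]$. By \eqref{eq:room} and the bound on $\zeta_{j+1}-\zeta_j$, this lies between the two quantities
\[
 \E_{\tau_{j+1}}\big[f(\theta_j\pm(m+1)\log2+\zeta_{j+1})\big].
\]
Computed with a regular conditional law of $\zeta_{j+1}$, the map $\theta\mapsto\E_{\tau_{j+1}}[f(\theta+\zeta_{j+1})]$ is continuous and strictly increasing. It therefore takes the value $P_{\tau_{j+1}}$ at a unique point $\theta_{j+1}$. This point is $\cF_{\tau_{j+1}}$-measurable and satisfies $|\theta_{j+1}-\theta_j|\le(m+1)\log2$. Hence \eqref{eq:induction} holds for $j+1$, and the construction continues.

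\subsection{Probability and cost of the restarts}\label{sec:restart}

The main estimate says that a stage rarely ends before maturity when its width is large compared with $\delta$.

\begin{proposition}\label{prop:stage}
For $r\ge2$ and $\kappa>0$, there is a constant $C$ such that, for all $j\ge0$,
\[
 \bQ_j(\tau_{j+1}<S)\le C\,(\delta/\varepsilon_j)^r\,\E[\beta_j]^{-\kappa}.
\]
\end{proposition}
\begin{proof}
Fix $j$ and write $\bQ:=\bQ_j$. Let $\nu$ be as in Lemma~\ref{lem:tilt} with $\beta=\beta_j$, so that $W^\bQ:=W-\int_0^\cdot\nu_s\,ds$ is a $\bQ$-Brownian motion. By \eqref{eq:CO}, $\nu=A\bar U$ after $\tau_j$. Set $\eta=0$ before $\tau_j$, freeze $\eta$ after $\tau_{j+1}$, and define $\chi$ on all of $[0,S]$ by \eqref{eq:eta}. It\^o's formula for a quotient and \eqref{eq:CO} give
\[
 d\eta_s=\1_{(\tau_j,\tau_{j+1}]}(s)\,e_s^\top dW_s^\bQ,\qquad e_s:=\alpha_s/B_s-\chi_s .
\]
In particular, $\eta$ is a $\bQ$-martingale bounded by $\frac12$.

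\smallskip\noindent\emph{Step 1: a pathwise bound on the bracket.}
Since $d(1/B_s)=-(1/B_s)\nu_s^\top dW^\bQ_s$, the process
\[
 R_s:=-\sum_k\int_0^s\1_{(t_k,\rho_k]}(u)\frac{B_{t_k}}{B_u}\,\nu_u^\top dW_u^\bQ
\]
satisfies $\Delta R_s=B_{t_k}/B_{s\wedge\rho_k}-1$ on $(t_k,t_{k+1}]$, and $\langle R\rangle_S^{1/2}\le\frac32\nn{\nu}$. Let $s\in(\tau_j,\tau_{j+1}]\cap(t_k,t_{k+1}]$. There are four cases.
\begin{enumerate}
\item $t_k<\tau_j$. Then $|e_s|=|\chi_s|\le\chi^*$. Such times $s$ form an interval of length at most $h$.
\item $t_k\ge\tau_j$ and $s>\rho_k$. Then $|\Delta R_s|=\frac12$, so $|e_s|=|\chi_s|\le2\chi^*|\Delta R_s|$.
\item $t_k\ge\tau_j$, $s\le\rho_k$ and $|B_{t_k}\chi_{t_k}|\le M$. Then $e_s=\chi_{t_k}\Delta R_s-\Delta\chi_s$.
\item $t_k\ge\tau_j$, $s\le\rho_k$ and $|B_{t_k}\chi_{t_k}|>M$. Then $e_s=-\chi_s$ and $B_s\ge\frac23B_{t_k}$. If $|\chi_s|\le\frac12|\chi_{t_k}|$, we have $|e_s|\le|\Delta\chi_s|$. Otherwise $|B_s\chi_s|>M/3$, so $|e_s|\le3M^{-1}\chi^*|B_s\chi_s|$.
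\end{enumerate}
By \eqref{eq:CO}, $\nn{\1_{(\tau_j,S]}B\chi}\le\langle\pi\rangle_S^{1/2}+\langle B\rangle_S^{1/2}$. The four cases therefore give
\begin{equation}\label{eq:bracket}
 \langle\eta\rangle_S^{1/2}\le\nn{\Delta\chi}+\chi^*\Big(\sqrt h+2\nn{\Delta R}+\frac3M\big(\langle\pi\rangle_S^{1/2}+\langle B\rangle_S^{1/2}\big)\Big).
\end{equation}
From the definition of $\chi$ and $|\eta|\le\frac12$,
\begin{equation}\label{eq:chi}
\begin{aligned}
 \chi^*&\le\Upsilon:=A^*(U^*+\bar U^*),\\
 \nn{\Delta\chi}&\le(U^*+\bar U^*)\nn{\Delta A}+A^*\big(\nn{\Delta U}+\nn{\Delta\bar U}+\bar U^*\nn{\Delta\eta}\big).
\end{aligned}
\end{equation}

\smallskip\noindent\emph{Step 2: moments under $\bQ$.}
For a random variable $Y$ and a number $a>0$, write $Y\preceq a$ if for all $r'\ge2$ and $\kappa'>0$ there is a constant $C$ with
\[
 \|Y\|_{L^{r'}(\bQ)}\le C\,a\,B_0^{-\kappa'}.
\]
Such relations can be added, and by H\"older's inequality they can be multiplied. By Lemma~\ref{lem:tilt}, $Y\preceq a$ holds whenever $\|Y\|_{r'}\le C_{r'}a$ for all $r'$.

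We apply this last remark, using the regularity of $H$, Minkowski's inequality for $\nn{\Delta A}$, and the Burkholder--Davis--Gundy (BDG) inequality under $\bP$ for the bounded martingales $\pi$ and $B$. It gives
\[
 A^*\preceq1,\qquad\nn{\Delta A}\preceq\sqrt h,\qquad|\Gamma_j|\preceq\varepsilon_j^{-1},\qquad\langle\pi\rangle_S^{1/2}+\langle B\rangle_S^{1/2}\preceq1 .
\]
The second bound of Lemma~\ref{lem:tilt} gives $\nn{\nu}\preceq1$. By BDG under $\bQ$, $R$ is thus a martingale with $|R_S|\preceq1$. The processes $U$ and $\bar U$ are $\bQ$-martingales whose terminal values are bounded by $|\Gamma_j|$. Doob's inequality and Lemma~\ref{lem:square} now yield
\[
 U^*+\bar U^*\preceq\varepsilon_j^{-1},\qquad\nn{\Delta U}+\nn{\Delta\bar U}\preceq\sqrt h\,\varepsilon_j^{-1},\qquad\nn{\Delta\eta}+\nn{\Delta R}\preceq\sqrt h .
\]
Inserting these relations in \eqref{eq:chi} and \eqref{eq:bracket}, we obtain
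\begin{equation}\label{eq:moments}
 \Upsilon\preceq\varepsilon_j^{-1},\qquad\langle\eta\rangle_S^{1/2}\preceq\delta/\varepsilon_j .
\end{equation}
On $\{\tau_{j+1}<S\}$ we have $|\eta_S|=\frac12$. Markov's inequality, BDG and \eqref{eq:moments} with $\kappa'=\kappa/r$ finish the proof, since $B_0=\E[\beta_j]$.
\end{proof}

Each restart multiplies the terminal error by at most a fixed factor, while $r$ in Proposition~\ref{prop:stage} is arbitrary. This lets us sum over the stages.

\begin{proposition}\label{prop:total}
Almost surely, $\tau_j=S$ for all large $j$. The control $\alpha$, extended by $0$ after $S$, belongs to $\cA^{M,h}_p$, and
\[
 \E[HP_S]-v[H]\le C\,\varepsilon\,\E[\beta_0]^{1-2/m}.
\]
\end{proposition}
\begin{proof}
Put $\bar m:=2m+1$. By \eqref{eq:induction} and \eqref{eq:f},
\begin{equation}\label{eq:compare}
 |\theta_j+\zeta_j-\zeta_0|\le j\bar m\log2,\qquad2^{-j\bar m}\beta_0\le\beta_j\le2^{j\bar m}\beta_0 .
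\end{equation}
Apply Proposition~\ref{prop:stage} with $\kappa=1/m$. Since $\delta/\varepsilon_j\le2^{-j}$,
\[
 \E\big[\beta_0\1_{\{\tau_{j+1}<S\}}\big]\le2^{j\bar m}\,\E[\beta_j]\,\bQ_j(\tau_{j+1}<S)\le C\,2^{j(2\bar m-r)}\,\E[\beta_0]^{1-1/m}.
\]
Choosing $r=4\bar m+2$ gives
\begin{equation}\label{eq:decay}
 \E\big[\beta_0\1_{\{\tau_j<S\}}\big]\le C\,4^{-j(\bar m+1)}\,\E[\beta_0]^{1-1/m},\qquad j\ge0,
\end{equation}
the case $j=0$ being trivial. As $\beta_0>0$, the first assertion follows.

For $t_k<S$, the events $\{\tau_j\le t_k<\tau_{j+1}\}$, $j\ge0$, form an $\cF_{t_k}$-measurable partition. On the $j$-th event, the control on $(t_k,t_{k+1}]$ equals an $\cF_{t_k}$-measurable vector of norm at most $M$ until $\rho_k\wedge\tau_{j+1}$. It is zero for the rest of the cell, because by \eqref{eq:control} a stage that starts inside a cell uses the null control there. By \eqref{eq:inside}, $P$ never leaves $(0,1)$. Hence $\alpha\in\cA_p^{M,h}$.

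On $\{\tau_j<S=\tau_{j+1}\}$ we have $P_S=\xi_j+\eta_S\beta_j$ with $|\eta_S|\le\frac12$. By \eqref{eq:room} and \eqref{eq:compare}, $P_S$ lies between the two values $f(\zeta_0\pm(j\bar m+1)\log2)$. Since $\zeta_0>0$ exactly when $H<y$, \eqref{eq:f} gives
\[
 |P_S-\1_{\{H<y\}}|\le2^{j\bar m+1}e^{-|\zeta_0|}.
\]
Also $|H-y|=\varepsilon\sinh(|\zeta_0|/m)\le\frac\varepsilon2e^{|\zeta_0|/m}$ and $e^{-|\zeta_0|}\le4\beta_0$. On this event, therefore,
\[
 |H-y|\,|P_S-\1_{\{H<y\}}|\le4\varepsilon\,2^{j\bar m}\beta_0^{1-1/m}.
\]
By Lemma~\ref{lem:NP}, Jensen's inequality, \eqref{eq:decay} and $1-1/m\ge\frac12$,
\[
 \E[HP_S]-v[H]\le4\varepsilon\sum_{j\ge0}2^{j\bar m}\,\E\big[\beta_0\1_{\{\tau_j<S\}}\big]^{1-1/m}\le C\varepsilon\,\E[\beta_0]^{(1-1/m)^2}\sum_{j\ge0}2^{-j}.
\]
It remains to note that $(1-1/m)^2\ge1-2/m$ and $\E[\beta_0]\le1$.
\end{proof}

\subsection{Error bounds}

We now return to the diffusion model.

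\begin{theorem}\label{thm:main}
Let Assumptions~\ref{h:coeffs} and~\ref{h:g} hold.
\begin{enumerate}
\item There is a constant $C$, depending only on $(L,T,d,q)$, such that for all $M,h>0$ and all $(t,x,p)\in[0,T]\times\bR^d\times[0,1]$,
\[
 0\le v^{M,h}(t,x,p)-v(t,x,p)\le C(1+|x|)^2\big(M^{-1}+\sqrt h\big).
\]
\item Let $\kappa\in(0,1)$. There is a constant $C_\kappa$, depending only on $(\kappa,L,T,d,q)$, such that for all $M,h>0$, all $(t,x,p)\in[0,T)\times\bR^d\times(0,1)$ and every $p$-quantile $y_p$ of $H^{t,x}$,
\[
 v^{M,h}(t,x,p)-v(t,x,p)\le C_\kappa\,\delta_x\,\E\Big[\frac{\delta_x^2}{\delta_x^2+|H^{t,x}-y_p|^2}\Big]^{1-\kappa},
\]
where $\delta_x:=(1+|x|)^2(M^{-1}+\sqrt h)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The expectation in item 2 is at most $1$, so it suffices to prove item 2. Let $H:=(1+|x|)^{-2}H^{t,x}$, and let $H^n\to H$ be the $K$-regular variables of Lemma~\ref{lem:regular}. Take $\varepsilon=\delta$ and $m=2/\kappa$. Let $y^n$ and $y$ be the levels that Lemma~\ref{lem:centre} associates with $H^n$ and $H$. Proposition~\ref{prop:total} gives
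\[
 v^{M,h}[H^n]-v[H^n]\le C_\kappa\,\delta\,\E\big[F(y^n-H^n)\big(1-F(y^n-H^n)\big)\big]^{1-\kappa},
\]
with $C_\kappa$ independent of $n$. Since $F$ is Lipschitz, the functions $\E[F(\cdot-H^n)]$ converge uniformly to the strictly increasing function $\E[F(\cdot-H)]$. Hence $y^n\to y$, and the inequality passes to the limit. We conclude by applying Lemma~\ref{lem:centre} to $H$ and multiplying by $(1+|x|)^2$.
\end{proof}

\begin{cor}\label{cor:margin}
Under Assumptions~\ref{h:coeffs} and~\ref{h:g}, fix $(t,x,p)\in[0,T)\times\bR^d\times(0,1)$ and a $p$-quantile $y_p$ of $H^{t,x}$.
\begin{enumerate}
\item If $\bP(H^{t,x}=y_p)=0$, then $(v^{M,h}-v)(t,x,p)=o(\delta)$ as $\delta\to0$.
\item Suppose that, for some $\gamma\in(0,1]$ and $C_0>0$,
\begin{equation}\label{eq:margin}
 \bP\big(|H^{t,x}-y_p|\le u\big)\le C_0u^\gamma\qquad\text{for all }u>0 .
\end{equation}
Then for every $\kappa\in(0,1)$ there is a constant $C$, independent of $M$ and $h$, such that
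\[
 0\le(v^{M,h}-v)(t,x,p)\le C\big(M^{-1}+\sqrt h\big)^{1+\gamma-\kappa}\qquad\text{whenever }\delta\le1 .
\]
\end{enumerate}
\end{cor}
\begin{proof}
Item 1 follows from Theorem~\ref{thm:main} by dominated convergence. Under \eqref{eq:margin}, the expectation in that theorem equals
\[
 \int_0^\infty\frac{2u}{(1+u^2)^2}\,\bP\big(|H^{t,x}-y_p|\le u\delta_x\big)\,du\le C\delta_x^\gamma .
\]
The error is thus at most $C\delta^{1+\gamma(1-\kappa)}\le C\delta^{1+\gamma-\kappa}$.
\end{proof}

\begin{remark}[The Black--Scholes put]
Consider a put in the Black--Scholes model with positive drift and zero interest rate, as in the experiments of \cite{BNP}. There $H^{t,x}$ is a function of $W_S$ which is positive with negative derivative on a half-line, and vanishes elsewhere. Its law therefore has a locally bounded density on $(0,\infty)$. For $\bP(H^{t,x}=0)<p<1$, we have $y_p>0$, so \eqref{eq:margin} holds with $\gamma=1$. With $M\ge h^{-1/2}$, the error is $O(h^{1-\kappa})$ for every $\kappa>0$.
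\end{remark}

\subsection{Optimality of the rates}

In this subsection $d=q=1$, $\sigma=1$, $\mu=b=\lambda=0$, $x=0$ and $p=\frac12$. We first show that an admissible control cannot resolve a digital at a scale of order $\delta$.

\begin{lem}\label{lem:lower}
There are universal constants $\Lambda\ge2$ and $c_0>0$ with the following property. Let $0<\ell\le\sqrt S$, $u:=S-\ell^2$ and $\alpha\in\cA_p$. Assume that, on $(u,S]$, either
\begin{enumerate}
\item[(a)] $|\alpha_s|\le1/(6\ell)$, or
\item[(b)] $\alpha_s\in\{0,a\}$ for an $\cF_u$-measurable variable $a$.
\end{enumerate}
Let $z\in\bR$, and let $\xi$ be $\1_{\{W_S>z\}}$ or $\1_{\{W_S<z\}}$. Then, on $\{|W_u-z|\le\ell\}$,
\[
 \E_u\big[|W_S-z|\,\1_{\{|W_S-z|\le\Lambda\ell\}}\,|P^{p,\alpha}_S-\xi|\big]\ge c_0\ell .
\]
\end{lem}
\begin{proof}
By symmetry, take $\xi=\1_{\{W_S>z\}}$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The martingale $\E_s[\xi]$ has integrand $\alpha^\star_s=(S-s)^{-1/2}\varphi((W_s-z)/\sqrt{S-s})$. By It\^o's isometry,
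\[
 \E_u|P^{p,\alpha}_S-\xi|\ge\E_u|P^{p,\alpha}_S-\xi|^2\ge I:=\E_u\int_u^S|\alpha_s-\alpha_s^\star|^2ds .
\]
We work on $\{|W_u-z|\le\ell\}$. There the conditional variance of $\xi$ is at least $\Phi(1)\Phi(-1)>\frac19$. In case (a), the triangle inequality gives $I\ge(\frac13-\frac16)^2$.

In case (b), Brownian scaling gives $I\ge\Theta((W_u-z)/\ell,\ell a)$, where
\[
 \Theta(w,a):=\E\int_0^{1/2}\min\big(Y_s^w,|Y^w_s-a|\big)^2ds,\qquad Y_s^w:=\frac1{\sqrt{1-s}}\,\varphi\Big(\frac{w+W_s}{\sqrt{1-s}}\Big)\in(0,1).
\]
The function $\Theta$ is continuous. It is positive because $Y_s^w$ has no atom for $s>0$, and it does not depend on $a$ for $|a|\ge2$. Its infimum over $[-1,1]\times\bR$ is therefore positive.

In both cases $I\ge c_1$ for a universal $c_1>0$. Choose $\Lambda\ge2$ such that $\bP(|w+W_1|\notin[1/\Lambda,\Lambda])\le c_1/2$ for all $|w|\le1$. The claim then holds with $c_0:=c_1/(2\Lambda)$.
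\end{proof}

\begin{theorem}\label{thm:lower}
In the above model, the following hold.
\begin{enumerate}
\item Let $g(z)=(z+1)^+-(z-1)^+$. There is $c>0$ such that, whenever $M^{-1}+\sqrt h\le c$,
\[
 \sup_{t\in[0,T]}(v^{M,h}-v)(t,0,\tfrac12)\ge c\big(M^{-1}+\sqrt h\big).
\]
\item For every $\gamma\in(0,1]$ there are a $1$-Lipschitz payoff $g:\bR\to[0,2]$ and $c>0$ such that \eqref{eq:margin} holds at $(t,x,p)=(0,0,\frac12)$ and, whenever $T/h$ is an integer and $M^{-1}+\sqrt h\le c$,
\[
 (v^{M,h}-v)(0,0,\tfrac12)\ge c\big(M^{-1}+\sqrt h\big)^{1+\gamma}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
All the payoffs have the form $g=1+\psi$, with $\psi$ odd, $1$-Lipschitz and bounded by $1$. Then $1$ is a $\frac12$-quantile of $g(W_S)$, and Lemma~\ref{lem:NP} gives
\[
 (v^{M,h}-v)(t,0,\tfrac12)=\inf_{\alpha\in\cA_p^{M,h}}\E\big[|\psi(W_S)|\,|P_S^{p,\alpha}-\1_{\{\psi(W_S)<0\}}|\big].
\]
Set $\ell:=\max(\sqrt h,1/(6M))$, so that $\delta/7\le\ell\le\delta$. We take $S=\ell^2$ for item 1 and $S=T$ for item 2. Every $\alpha\in\cA_p^{M,h}$ satisfies (a) if $\ell=1/(6M)$. It satisfies (b) if $\ell=\sqrt h$, because $(S-h,S]$ is then a cell of the grid.

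Let $\mathcal Z\subset[0,1]$ be a finite set such that the intervals $(z-\Lambda\ell,z+\Lambda\ell)$, $z\in\mathcal Z$, are disjoint, and such that on each of them $\psi$ is one of the two functions $\pm(\cdot-z)$. Lemma~\ref{lem:lower} gives
\begin{equation}\label{eq:lower}
 (v^{M,h}-v)(t,0,\tfrac12)\ge c_0\,\ell\sum_{z\in\mathcal Z}\bP\big(|W_{S-\ell^2}-z|\le\ell\big).
\end{equation}
For the call spread and $\Lambda\ell\le1$, we may take $\mathcal Z=\{0\}$. With $S=\ell^2$, the probability in \eqref{eq:lower} equals $1$, which proves item 1. With $S=T$ and $\ell$ small, each probability in \eqref{eq:lower} is at least a constant times $\ell$. The call spread thus also proves item 2 for $\gamma=1$.

For $\gamma<1$, put $z_n:=n^{-\gamma/(1-\gamma)}$ for $n\ge1$, and define the odd function $\psi$ by
\[
 \psi(z):=(-1)^n\min(z-z_{n+1},z_n-z)\ \text{ on }[z_{n+1},z_n],\qquad\psi(z):=(z-1)\wedge1\ \text{ on }[1,\infty).
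\]
For $u<1$ and every $n$, the set $\{|\psi|\le u\}$ has Lebesgue measure at most $2(z_n+2nu)$. The choice $n=\lceil u^{\gamma-1}\rceil$ proves \eqref{eq:margin}. The gaps $z_n-z_{n+1}$ decrease and are at least $\frac{\gamma}{1-\gamma}(n+1)^{-1/(1-\gamma)}$. Hence $\mathcal Z:=\{z_n:z_n-z_{n+1}\ge2\Lambda\ell\}$ has the required properties, and for small $\ell$ its cardinality is at least a constant times $\ell^{\gamma-1}$. The right-hand side of \eqref{eq:lower} is then at least a constant times $\ell^{1+\gamma}$.
\end{proof}

\begin{remark}
Since $\gamma$ can be arbitrarily small, no order above $1/2$ in $h$ holds for all Lipschitz data, even at a fixed initial condition and whatever the choice of $M$. Item 1 also shows that a uniform error of order $h^{1/2}$ requires $M$ to be at least of order $h^{-1/2}$. The choice $M=h^{-1/2}$ is excluded by the step-size condition in \eqref{eq:old}.
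\end{remark}

\section{The fully discrete scheme}\label{sec:discrete}

Let $t=0$ and $h=T/N$ with $N\ge3$. Put $w_k:=W_{t_{k+1}}-W_{t_k}$, and let $\cG_k$ be the completed $\sigma$-field generated by $w_0,\dots,w_{k-1}$. Let $(X^h_k,\log Z_k^h)_{k\le N}$ be the Euler scheme for $(X,\log Z)$. A discrete control is a $(\cG_k)$-adapted sequence $(a_k)$ such that
\[
 \mathsf P_0=p,\qquad\mathsf P_{k+1}=\Pi_{[0,1]}\big(\mathsf P_k+a_k^\top w_k\big),\qquad|a_k|\le\mathsf m(\mathsf P_k),\qquad\text{where }\ \mathsf m(p):=\frac{p\wedge(1-p)}{\sqrt h\,\log N}
\]
and $\Pi_{[0,1]}$ is the projection onto $[0,1]$. Define
\[
 V^h(x,p):=\inf_{(a_k)}\E\big[Z_N^h\,g(X_N^h)\,\mathsf P_N\big].
\]
This is the stabilised scheme of \cite[Section~4]{BNP} with $\eta_{\mathrm{stab}}=1/\log N$ and any $M\ge h^{-1/2}$, before the controls are restricted to a neural class.

We call an event \emph{negligible} if, for every $r$, its probability is at most $C_rh^r$, with $C_r$ depending only on $(r,\kappa,K,T,d,q)$. The next lemma shows that, with a slightly larger width, the control of Section~\ref{sec:construction} is switched off within a cell only on a negligible event.

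\begin{lem}\label{lem:raw}
Let $H$ be $K$-regular, $\kappa\in(0,\frac12)$ and $p\in[h,1-h]$. Assume that $\varepsilon:=2h^{1/2-\kappa}\le1$. Let $\alpha$ be the control of Section~\ref{sec:construction} for this $\varepsilon$, with $S=T$, $m=2$ and $M=h^{-1/2}$, and let $a_k$ be its amplitude on $(t_k,t_{k+1}]$. Outside a negligible event,
\[
 P_{t_{k+1}}=P_{t_k}+a_k^\top w_k\quad\text{and}\quad|a_k|\le\mathsf m(P_{t_k})\qquad\text{for all }k<N .
\]
\end{lem}
\begin{proof}
We use the objects of stage $0$. If $y>0$, Markov's inequality and \eqref{eq:tail} give
\[
 h\le1-p=\E[F(H-y)]\le\bP(H>y/2)+F(-y/2)\le C/y .
\]
The case $y<0$ is symmetric, so $|y|\le C/h$. Since $1/\beta_0\le4e^{|\zeta_0|}\le4(1+2|H-y|/\varepsilon)^2$, we get $1/B_0\le\E[1/\beta_0]\le Ch^{-3}$. By the Cauchy--Schwarz inequality, $\bP(E)^2\le Ch^{-3}\,\bQ_0(E)$ for every event $E$. It therefore suffices to prove negligibility under $\bQ_0$.

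We have $\delta/\varepsilon=h^\kappa$, so Proposition~\ref{prop:stage} shows that $\{\tau_1<T\}$ is negligible. By \eqref{eq:moments} and the lower bound on $B_0$,
\[
 \sqrt h\,\|\Upsilon\|_{L^r(\bQ_0)}\le C_rh^{\kappa/2},\qquad r\ge2 .
\]
Hence $\{2\Upsilon\sqrt h\log N>1\}$ is negligible. In stage $0$ we have $|\nu|=|A\bar U|\le\Upsilon$ on all of $[0,T]$. By BDG,
\[
 \bQ_0(\rho_k<t_{k+1})\le2^r\,\E^{\bQ_0}|R_{t_{k+1}}-R_{t_k}|^r\le C_rh^{\kappa r/2},
\]
so the union of these $N$ events is negligible as well.

Outside all these events, the control is constant on each cell. Moreover, by \eqref{eq:chi} and \eqref{eq:inside},
\[
 |a_k|\le B_{t_k}\Upsilon\le2\big(P_{t_k}\wedge(1-P_{t_k})\big)\Upsilon\le\mathsf m(P_{t_k}).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:discrete}
Under Assumptions~\ref{h:coeffs} and~\ref{h:g}, for every $\kappa\in(0,\frac12)$ there is a constant $C_\kappa$ such that, for all $N\ge3$ and $(x,p)\in\bR^d\times[0,1]$,
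\[
 |V^h(x,p)-v(0,x,p)|\le C_\kappa(1+|x|)^2h^{1/2-\kappa}.
\]
\end{theorem}
\begin{proof}
Divide all payoffs and values by $(1+|x|)^2$, and let $H^h$ be the normalised Euler payoff. The strong Euler error for $(X_T,\log Z_T)$ is at most $C_r(1+|x|)\sqrt h$ in every $L^r$; see \cite[Chapter~7]{Pa}. Since $b$ and $\lambda$ are bounded, the moments of $Z_N^h$ are bounded uniformly in $h$ and $x$. By \eqref{eq:Psi} below and Lemma~\ref{lem:regular}, there is thus a $K$-regular $H$ that is within $C\sqrt h$ in $L^2$ of both $H^h$ and the normalised $H^{0,x}$. It suffices to compare $V^h$ with $v[H]$. Both are bounded, so we may assume that $h$ is small.

Let $\varsigma$ be the first time $s$ at which $|\Delta W_s|\ge\sqrt h\log N$. The reflection principle gives $\bP(\varsigma\le T)\le4qN\exp(-(\log N)^2/(2q))$, so this event is negligible.

\smallskip\noindent\emph{Lower bound.}
Given a discrete control, set $\alpha:=\sum_{k<N}a_k\1_{(t_k,t_{k+1}]}\1_{[0,\varsigma]}$. The bound $|a_k|\le\mathsf m(\mathsf P_k)$ shows, by induction on $k$, that $P^{p,\alpha}$ stays in $[0,1]$ and that $P^{p,\alpha}_{t_k}=\mathsf P_k$ on $\{t_k\le\varsigma\}$. Hence
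\[
 v[H]\le\E[HP_T^{p,\alpha}]\le\E[H^h\mathsf P_N]+C\sqrt h ,
\]
and so $v[H]\le V^h+C\sqrt h$.

\smallskip\noindent\emph{Upper bound.}
If $p\notin[h,1-h]$, then $\|P_T^{p,\alpha}-p\|_2^2\le p(1-p)\le h$ for all $\alpha\in\cA_p$. The null discrete control then gives $V^h\le v[H]+C\sqrt h$.

Otherwise, take $P$ and $(a_k)$ from Lemma~\ref{lem:raw}. By Proposition~\ref{prop:total}, $\E[HP_T]\le v[H]+Ch^{1/2-\kappa}$. We must convert this control into one that observes only the grid increments. Let $\bar w_k:=w_k\1_{\{|w_k|\le\sqrt h\log N\}}$, and define
\[
 \tilde P_0:=p,\qquad\tilde a_k:=a_k\1_{\{|a_k|\le\mathsf m(\tilde P_k)\}},\qquad\tilde P_{k+1}:=\tilde P_k+\tilde a_k^\top\bar w_k .
\]
Then $\tilde P_k\in[0,1]$ everywhere, and $\tilde P_N=P_T$ outside a negligible event.

Set $\hat P_k:=\E[\tilde P_k\mid\cG_N]$ and $\hat a_k:=\E[\tilde a_k\mid\cG_N]$. These variables are $\cG_k$-measurable, because $(w_i)_{i\ge k}$ is independent of $\cF_{t_k}$. They satisfy $\hat P_{k+1}=\hat P_k+\hat a_k^\top\bar w_k\in[0,1]$. Since $\mathsf m$ is concave, Jensen's inequality gives $|\hat a_k|\le\mathsf m(\hat P_k)$. Consequently $\hat a_k\1_{\{w_i=\bar w_i\text{ for all }i<k\}}$ is a discrete control, and its state satisfies $\mathsf P_N=\hat P_N$ on $\{\varsigma>T\}$. As $H^h$ is $\cG_N$-measurable,
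\[
 V^h\le\E[H^h\hat P_N]+C\sqrt h=\E[H^h\tilde P_N]+C\sqrt h\le\E[HP_T]+C\sqrt h\le v[H]+Ch^{1/2-\kappa}.\qedhere
\]
\end{proof}

\appendix
\section{Proofs of technical lemmas}\label{app}

\subsection{Proof of Lemma~\ref{lem:regular}}

The process $\cX:=(X,\log Z)$ solves an SDE in $\bR^{d+1}$ with drift $(\mu,b-\frac12|\lambda|^2)$. Its diffusion matrix $\hat\sigma$ is obtained by appending the row $\lambda^\top$ to $\sigma$. As $\lambda$ is bounded, these coefficients are Lipschitz in space and $\frac12$-H\"older in time. We have $H^{t,x}=\Psi(\cX_S)$, where $\Psi(z,l):=e^lg(z)$ satisfies
\begin{equation}\label{eq:Psi}
 |\Psi(z,l)-\Psi(z',l')|\le C(e^l+e^{l'})(1+|z|)\big(|z-z'|+|l-l'|\big).
\end{equation}
The usual moment estimates give $\|Z^*\|_r\le C_r$, $\|X^*\|_r\le C_r(1+|x|)$ and $\|X_s-X_u\|_r\le C_r(1+|x|)|s-u|^{1/2}$.

Convolve $\mu,\sigma,b,\lambda,g$ in space with a smooth probability density supported in the ball of radius $1/n$. The new data satisfy Assumptions~\ref{h:coeffs} and~\ref{h:g} with $2L$ in place of $L$, and each differs from the original by at most $L/n$. By the stability of Lipschitz SDEs and \eqref{eq:Psi}, the corresponding deflated payoffs converge to $H^{t,x}$ in $L^2$. It remains to prove regularity for such smooth data, with constants depending only on $(L,T,d,q)$.

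Let $J$ be the first variation process of $\cX$. By \cite[Sections~2.2--2.3]{Nu},
\[
 D_s\cX_S=J_SJ_s^{-1}\hat\sigma(t+s,X_s).
\]
The chain rule applies to $\Psi$ after a truncation, since all the variables involved have finite moments of every order. Thus $H:=(1+|x|)^{-2}\Psi(\cX_S)$ satisfies $D_sH=A_sG$, with
\[
 A_s:=\frac{\big(J_s^{-1}\hat\sigma(t+s,X_s)\big)^\top}{1+|x|},\qquad G:=\frac{J_S^\top\nabla\Psi(\cX_S)}{1+|x|}.
\]
Both $J$ and $J^{-1}$ solve linear SDEs whose coefficients are bounded in terms of $(L,d,q)$ alone. Hence $\|J^*\|_r+\|(J^{-1})^*\|_r\le C_r$ and $\|J_s^{-1}-J_u^{-1}\|_r\le C_r|s-u|^{1/2}$. Furthermore,
\[
 |\nabla\Psi(\cX_S)|\le CZ_S(1+|X_S|),\qquad\|\hat\sigma(t+s,X_s)-\hat\sigma(t+u,X_u)\|_r\le C_r(1+|x|)|s-u|^{1/2}.
\]
H\"older's inequality gives the required bounds on $H$, $G$ and $A$.\qed

\subsection{Proof of Lemma~\ref{lem:square}}

Extend $Y$ by $Y_S$ after $S$. Then
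\[
 \nn{\Delta Y}^2\le\int_0^h\sum_k|Y_{t_k+u}-Y_{t_k}|^2\,du .
\]
For fixed $u$, the sum is bounded by the sum of the squared increments of the discrete martingale $Y_{t_0},Y_{t_0+u},Y_{t_1},Y_{t_1+u},\dots$ By Burkholder's square function inequality \cite{Bu}, its norm in $L^{r/2}(\bQ)$ is at most $C_r\|Y_S\|^2_{L^r(\bQ)}$. Minkowski's inequality in the variable $u$ concludes.\qed

\subsection{Proof of Lemma~\ref{lem:tilt}}

Let $r':=r\vee(1/\kappa)$. Since $\beta\le1$ and $B_0\le1$,
\[
 \|Y\|_{L^r(\bQ)}\le\|Y\|_{L^{r'}(\bQ)}\le B_0^{-1/r'}\|Y\|_{r'}\le B_0^{-\kappa}\|Y\|_{r'}.
\]
By Girsanov's theorem, $I:=\int_0^\cdot\nu_s^\top(dW_s-\nu_s\,ds)$ is a $\bQ$-local martingale, and
\[
 0\ge\log B_s=\log B_0+I_s+\tfrac12\langle I\rangle_s .
\]
Let $\tau\le S$ be a stopping time at which $\langle I\rangle$ is bounded, and put $a:=\|\langle I\rangle_\tau\|_{L^r(\bQ)}$. The last display and BDG give $a\le2\log(1/B_0)+C_r\sqrt a$. Hence $a\le4\log(1/B_0)+C_r^2$. Letting $\tau$ increase to $S$ proves the second bound, because $\langle I\rangle_S=\nn{\nu}^2$.\qed

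\end{document}
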